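# Maximizing von Neumann Graph Entropy Also Maximizes Structural Information in Large Graphs of Large or Integer Average Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** The von Neumann graph entropy is computed from the Laplacian spectrum, and the structural information from the degree sequence. Liu, Fu, Wang and Zhou bounded the gap between them and proposed to design networks of high entropy by balancing degrees. Their bound cannot tell whether an optimal network has balanced degrees.

We prove that every simple graph of maximum von Neumann entropy with $n$ nodes and $m$ edges also has maximum structural information, provided that the average degree $\bar d=2m/n$ exceeds an absolute constant, or that $\bar d$ is an integer and $n$ exceeds an absolute constant. The same conclusion holds when edges are added to a given graph, if $\bar d$ is large, $\bar d\le n^{3/4}$, and the given graph has maximum degree at most $\bar d/\ln^2\bar d$. It fails for general input graphs.

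For $\bar d\ge2$ we also prove that the entropy is at most $\log_2(n/e)+(\bar d-1)\log_2\frac{\bar d}{\bar d-1}$. For each fixed integer $\bar d\ge2$, this bound is attained up to $o(1/n)$.

## I. Introduction

Networks are often compared through a single number that summarizes their organization. Two widely used numbers are entropies. The von Neumann graph entropy $\mathcal H_{\rm vn}$ of Braunstein, Ghosh and Severini [2] depends on all Laplacian eigenvalues. The structural information $\mathcal H_1$ of Li and Pan [3] depends only on the degrees. Liu et al. [1] proved that $0<\mathcal H_1-\mathcal H_{\rm vn}\le(\log_2e)/\delta$ on unweighted graphs of minimum degree $\delta\ge1$.

### A. Motivations

A main application in [1] is the problem MaxEntropy: add edges to a graph so as to maximize $\mathcal H_{\rm vn}$. The method proposed there maximizes $\mathcal H_1$ instead. Among graphs with $n$ nodes and $m$ edges, the maximizers of $\mathcal H_1$ are exactly the *almost regular* graphs, those whose degrees differ by at most one.

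The gap bound cannot decide whether this substitution discards the optimal networks. Balancing two nodes whose degrees are near $\bar d$ and differ by two gains only $\Theta(1/(n\bar d^2))$ in $\mathcal H_1$. The bound on the gap has order $1/\bar d$. This leads to two research questions.

**RQ1:** *Must a graph of maximum von Neumann entropy have maximum structural information?*

**RQ2:** *How much von Neumann entropy can a given number of edges provide?*

### B. Contributions

- **Structure of the maximizers.** We answer RQ1 affirmatively for all sufficiently large average degrees, up to the complete graph. We also do so for every integer average degree when $n$ is large (Theorem 1).
- **Network design.** We obtain the same conclusion for MaxEntropy when the result has large average degree, at most $n^{3/4}$, and the input has comparatively small degrees (Theorem 2). For general inputs the conclusion is false and the problem is NP-hard (Section VI).
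- **The maximum value.** We give a closed-form bound for RQ2 when $\bar d\ge2$. It is sharp up to $o(1/n)$ for each fixed integer $\bar d\ge2$ (Theorem 3).

We do not settle RQ1 for small non-integer average degree. There we prove only that the degrees of a maximizer differ by at most an absolute constant. Our constants are not explicit.

**Roadmap:** Section II reviews earlier work and Section III collects notation and basic tools. Section IV treats large average degree. Section V proves the upper bound and treats integer average degree. Section VI concerns general inputs, and Section VII concludes.

## II. Related Work

### A. Extremal Values of the von Neumann Graph Entropy

The complete graph has the largest entropy among graphs of a given order [2]. Passerini and Severini [4] showed that regular graphs of large degree come close, and interpreted the entropy as a measure of regularity. Minello et al. [5] studied entropy-driven growth experimentally. They found that it tends to balance degrees, although the best new edge need not minimize the degree sum. Dairyko et al. [6] studied extremal graphs of fixed order. To our knowledge, the degrees of the maximizers with fixed order and size had not been determined in the ranges above.

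### B. Spanning Trees

The closest analogue of RQ1 concerns graphs with the most spanning trees [8]. A recent preprint [7] proves that these graphs are almost regular. The number of spanning trees is governed by $\det(L+sI)$ as $s\to0$, whereas the entropy integrates $\ln\det(L+sI)$ over all $s>0$. A maximizer of the integral has no evident reason to be optimal at any single $s$, and we do not use [7].

Theorem 3 is in the spirit of McKay's bound for spanning trees of regular graphs [9], but it also covers irregular graphs. Its proof uses the weighted Ihara formula of Watanabe and Fukumizu [11] and a concavity idea of Vontobel [12].

## III. Preliminaries

All graphs are simple and unweighted. Let $\mathcal G_{n,m}$ be the set of graphs with $n$ nodes and $m\ge1$ edges, and let $\bar d=2m/n$. A graph has adjacency matrix $A$, degrees $d_i$, neighborhoods $N(i)$, and Laplacian $L$ with eigenvalues $\lambda_i$. Its largest and smallest degrees are $\Delta$ and $\delta$, and $t=\Delta-\delta$. We write $\mathbf 1_X$ for the indicator vector of $X$.

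**Definition 1 (Graph entropies).**
$$\mathcal H_{\rm vn}(G)=-\sum_i\frac{\lambda_i}{2m}\log_2\frac{\lambda_i}{2m},\qquad \mathcal H_1(G)=-\sum_i\frac{d_i}{2m}\log_2\frac{d_i}{2m}.$$

**Definition 2 (Optimal graph).** A graph $G\in\mathcal G_{n,m}$ is *optimal over* a spanning subgraph $G_0$ if it maximizes $\mathcal H_{\rm vn}$ among the members of $\mathcal G_{n,m}$ containing $G_0$. Its edges outside $G_0$ are *movable*. When $G_0$ has no edges, we simply call $G$ *optimal*.

Every solution of MaxEntropy is optimal over its input, for the number of edges that it uses.

**Definition 3 (Rotation).** Rotating $w$ from $u$ to $v$ replaces an edge $uw$ by a non-edge $vw$.

Put $\Phi(G)=\sum_i\lambda_i\ln\lambda_i$. Since $\mathcal H_{\rm vn}=\log_2(2m)-\Phi/(2m\ln2)$, optimal graphs minimize $\Phi$. The *gain* of a modification is the decrease in $\Phi$.

For $s>0$, let $Z_s=\det(L+sI)$ and $R=(L+sI)^{-1}$. Every principal submatrix of $L+sI$ is strictly diagonally dominant with nonpositive off-diagonal entries, so its inverse is entrywise nonnegative. Also $R\mathbf 1=\mathbf 1/s$.

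The following representation is of a known type; see [10].

**Lemma 1.** *If $B,B'$ are positive semidefinite matrices of equal size and trace, then*
$$\operatorname{tr}B\ln B-\operatorname{tr}B'\ln B'=\int_0^\infty\ln\frac{\det(B'+sI)}{\det(B+sI)}\,ds .$$

*Proof.* Sum the identity $\int_0^T\ln(\lambda+s)\,ds=(T+\lambda)\ln T-T+\lambda-\lambda\ln\lambda+O(1/T)$ over both spectra, subtract, and let $T\to\infty$. ∎

**Lemma 2.** *We have $\frac1{s+d_i}\le R_{ii}\le\frac{1+1/s}{s+1+d_i}$. Adding a non-edge $ij$ multiplies $Z_s$ by $1+r_{ij}$, where $r_{ij}=(e_i-e_j)^\top R(e_i-e_j)$ satisfies*
$$\frac1{s+d_i}+\frac1{s+d_j}\le r_{ij}\le\Big(1+\frac1s\Big)\Big(\frac1{s+1+d_i}+\frac1{s+1+d_j}\Big).$$

*Proof.* The multiplier comes from the matrix determinant lemma. For the lower bounds, restrict $x$ to the support of $b$ in $b^\top Rb=\max_x\{2b^\top x-x^\top(L+sI)x\}$.

Let $K$ be the inverse of the principal submatrix of $L+sI$ omitting $i$. Then $K^{-1}\mathbf 1=s\mathbf 1+\mathbf 1_{N(i)}$. Hence $K\mathbf 1\ge\mathbf 1/(1+s)$ and $K\mathbf 1_{N(i)}\le\mathbf 1/(1+s)$. Therefore
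$$1/R_{ii}=s+d_i-\mathbf 1_{N(i)}^\top K\mathbf 1_{N(i)}\ge s+\frac{d_is}{1+s}.$$
Finally, $r_{ij}\le R_{ii}+R_{jj}$. ∎

We will repeatedly use the elementary estimate
$$\int_0^\infty\ln\Big(1+\frac2{s(s+d)}\Big)ds=O\Big(\frac{\ln(d+1)}d\Big)\qquad(d\ge1).\tag{1}$$

## IV. Degree Analysis of Optimal Graphs

### A. Main Results

**Theorem 1 (Optimal graphs).** *There are absolute constants $d_0,n_0,C$ such that every optimal $G\in\mathcal G_{n,m}$ has the following properties.*

*(a) If $\bar d\ge d_0$, then $G$ is almost regular.*

*(b) If $\bar d$ is an integer and $n\ge n_0$, then $G$ is regular.*

*(c) In all cases, $\Delta-\delta\le C$.*

*In cases (a) and (b), $G$ therefore maximizes $\mathcal H_1$ on $\mathcal G_{n,m}$.*

**Theorem 2 (Optimal augmentations).** *There is an absolute constant $d_1$ with the following property. Suppose that $d_1\le\bar d\le n^{3/4}$ and that $G_0$ has maximum degree at most $\bar d/\ln^2\bar d$. Then every $G\in\mathcal G_{n,m}$ that is optimal over $G_0$ is almost regular, and so maximizes $\mathcal H_1$.*

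Balanced degrees alone do not suffice for optimality. A union of triangles has entropy $\log_2(2n/3)$, while the ring has entropy $\log_2(2n/e)+o(1)$.

Before proving the theorems, we establish a coarse bound.

**Lemma 3.** *If $G$ is optimal over a graph of maximum degree $\Delta_0$, then $t\le\max\{\Delta_0,\,O(\ln(\delta+2))\}$.*

*Proof.* Suppose $t>\max\{\Delta_0,1\}$, and let $d_u=\Delta$, $d_v=\delta$. At least $t$ neighbors of $u$ lie outside $N(v)\cup\{v\}$. So some movable edge $uw$ can be rotated to $v$.

Apply Lemma 2 in $G-uw$. Since the logarithm has slope at least $1/3$ on $[1,3]$,
$$\ln\frac{1+r_{vw}}{1+r_{uw}}\ge\frac13\Big(\frac1{s+\delta+1}-\frac1{s+\Delta}\Big)-\ln\Big(1+\frac2{s(s+d_w)}\Big).$$
By optimality and Lemma 1, the left side has nonpositive integral. As $d_w\ge\max\{1,\delta\}$, (1) gives $\ln\frac\Delta{\delta+1}=O\big(\frac{\ln(\delta+2)}{\delta+1}\big)$. The claim follows. ∎

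### B. Sparse Graphs

We pass one unit of degree from a high node to a low node through a randomly chosen third node. We first analyze rotations in which the rotated node is separated from its target.

Let $u,v$ be nonadjacent nodes of a graph $F$. Let $K$ be the inverse of the principal submatrix of $L+sI$ omitting both. Define
$$h=sK\mathbf 1,\quad \alpha=s+\sum_{i\in N(u)}h_i,\quad\beta=s+\sum_{i\in N(v)}h_i,\quad\gamma=\mathbf 1_{N(u)}^\top K\mathbf 1_{N(v)} .$$
From $K^{-1}\mathbf 1=s\mathbf 1+\mathbf 1_{N(u)}+\mathbf 1_{N(v)}$ we obtain
$$h+K\mathbf 1_{N(u)}+K\mathbf 1_{N(v)}=\mathbf 1,\qquad \frac s{2+s}\le h_i\le1-K_{ii}\le1-\frac1{s+d_i},\tag{2}$$
where the inequalities hold for $i\in N(u)\cup N(v)$.

**Lemma 4.** *Suppose that $w\in N(u)$ is not connected to $v$ in $F-u$. Let $F_w$ result from rotating $w$ from $u$ to $v$, and put $\omega=\alpha\beta/(\alpha\beta+\gamma(\alpha+\beta))$. Then*
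$$\ln\frac{Z_s(F_w)}{Z_s(F)}\ge\omega\Big[\ln\Big(1-\frac{h_w}\alpha\Big)+\ln\Big(1+\frac{1-K_{ww}}\beta\Big)\Big].$$

*Proof.* By (2), the Schur complement on $\{u,v\}$ has diagonal entries $\alpha+\gamma,\beta+\gamma$ and off-diagonal entry $-\gamma$. Thus $Z_s\det K=\alpha\beta+\gamma(\alpha+\beta)$.

The rotation leaves $K$ unchanged. Since $(K\mathbf 1_{N(v)})_w=0$, it changes $(\alpha,\beta,\gamma)$ to $(\alpha-h_w,\beta+h_w,\gamma+\pi)$, where $\pi=1-h_w-K_{ww}\ge0$. The ratio of determinants is therefore $\omega\rho+1-\omega$, with
$$\rho=\Big(1-\frac{h_w}\alpha\Big)\Big(1+\frac{h_w}\beta\Big)+\frac\pi\alpha+\frac\pi\beta\ge\Big(1-\frac{h_w}\alpha\Big)\Big(1+\frac{h_w+\pi}\beta\Big).$$
Concavity of the logarithm finishes the proof. ∎

In the next lemma, $\Delta$ and $t$ are parameters.

**Lemma 5.** *Let $\Delta\to\infty$ and $2\le t=o(\Delta)$. Suppose that all degrees of $F$ lie in $[\Delta-t,\Delta+1]$, that $u,v$ are nonadjacent, and that at most one neighbor of $u$ is connected to $v$ in $F-u$. Let $W$ be a set of the other neighbors of $u$, with $j=d_u-|W|=o(\Delta/\ln\Delta)$. Then rotating a uniformly random $w\in W$ from $u$ to $v$ has expected gain at least $(d_u-d_v-1-o(t))/\Delta$.*

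*Proof.* Put
$$x=1-\frac1{s+\Delta+1},\qquad \varepsilon(s)=\ln\Big(1+\frac1{s(s+\Delta)}\Big)+\frac t{(s+\Delta)^2}.$$
By (1), $\int_0^\infty\varepsilon\,ds=O((\ln\Delta+t)/\Delta)$. We estimate the two logarithms in Lemma 4.

*The second logarithm.* By (2), $\beta\le s+d_vx$. Also $K_{ww}\le\min\{1,R_{ww}\}$, so Lemma 2 gives $1-K_{ww}\ge\max\{0,x-O(\varepsilon)\}$. Hence
$$\ln\Big(1+\frac{1-K_{ww}}\beta\Big)\ge\ln\Big(1+\frac x{s+d_vx}\Big)-O\Big(\frac{\varepsilon}{s+\Delta}\Big).\tag{3}$$

*The first logarithm.* Let $\bar\tau$ and $\tau^*$ be the mean and the maximum of $h_w/\alpha$ over $W$. Let $\tau_0=x/(s+d_ux)$. By (2),
$$\bar\tau\le\frac x{s+|W|x+js/(2+s)}=\tau_0+O\Big(\frac j{(2+s)(s+\Delta)^2}\Big),\qquad \tau^*\le\frac1{1+s+(d_u-1)s/(2+s)}.$$

The function $\chi(\tau)=-\ln(1-\tau)/\tau$ is increasing, is Lipschitz on $[0,1/2]$, and satisfies $1\le\chi(\tau)\le1-\ln(1-\tau)$. For $s\ge1$ we have $\tau^*\le\tau_0+O(\frac1{s(s+\Delta)})$. For $s\le1$ we have $-\ln(1-\tau^*)=O(\varepsilon)$. In both cases $\chi(\tau^*)\le\chi(\tau_0)+O(\varepsilon)$. Therefore
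$$\mathbb E\ln\Big(1-\frac{h_w}\alpha\Big)\ge-\bar\tau\chi(\tau^*)\ge\ln(1-\tau_0)-O\Big(\frac\varepsilon{s+\Delta}+\frac j{(2+s)(s+\Delta)^2}\Big).\tag{4}$$

*Integration.* The error terms in (3) and (4) have integral $o(1/\Delta)$. Since $s\le s/x\le s+1$, the main terms add up to
$$\ln\Big(1+\frac1{s/x+d_v}\Big)-\ln\Big(1+\frac1{s/x+d_u-1}\Big)=(1+o(1))\frac{d_u-d_v-1}{(s+\Delta)^2},$$
uniformly in $s$. The separation hypothesis and (2) give $\gamma\le1$, so $\omega=1-O(1/\Delta)$ for $s\ge1$. On $s\le1$, the main terms contribute only $O(t/\Delta^2)$. Lemmas 1 and 4 now give the result. ∎

*Proof of Theorem 2.* Suppose that there are counterexamples with $\bar d\to\infty$. Lemma 3 gives $2\le t=o(\Delta)$, and so $\Delta=O(n^{3/4})$. Fix $u,v$ with $d_u=\Delta$ and $d_v=\delta$.

Choose a movable edge $uw$ with $w\ne v$ uniformly. Independently, choose a uniform node $z$ and then a uniform movable edge $zy$. Each of $z,y$ takes any given value with probability at most $2/n$. Consider the modification
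$$\text{delete }uw\text{ and }zy,\qquad\text{add }zw\text{ and }vy.\tag{5}$$

*Step 1: two copies.* Perform (5) in two disjoint copies of $G$, taking $u,v,w$ in the first and $z,y$ in the second. It consists of rotating $w$ from $u$ to $z$, and then $y$ from $z$ to $v$. After the first rotation, $zw$ is the only edge between the copies. So Lemma 5 applies to both rotations, and the expected gain is at least
$$\frac{(\Delta-d_z-1)+(d_z-\delta)-o(t)}\Delta=\frac{t-1-o(t)}\Delta.\tag{6}$$

*Step 2: exceptional choices and small $s$.* Call a choice *good* if neither $z$ nor $y$ is equal or adjacent to one of $u,v,w$. For a good choice, (5) can be performed within $G$, and the result is a simple graph containing $G_0$. A choice is bad with probability $O(n^{-1/4})$.

In both settings, the old and new graphs arise from a common graph by adding two edges. By Lemma 2, each addition increases $\ln Z_s$ by $\ln(1+\frac2{s+\Delta})+O(\varepsilon)$. So (5) changes $\ln Z_s$ by $O(\varepsilon)$. It follows that bad choices contribute $o(t/\Delta)$ to (6). With $s_0=n^{-0.01}/\Delta$, it also follows that the range $s\le s_0$ contributes $O(s_0\ln n)=o(1/\Delta)$ in either setting.

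*Step 3: comparison.* Fix a good choice and $s\ge s_0$. Within $G$, (5) multiplies $Z_s$ by $\det(I+ER_Q)$. Here $E$ is a fixed $5\times5$ matrix and $R_Q$ is the restriction of $R$ to $Q=\{u,v,w,z,y\}$. For two copies the formula is the same, except that the entries between $\{u,v,w\}$ and $\{z,y\}$ become zero. Let $\xi$ be the sum of those entries.

By Lemma 2, all entries of $R$ are $O(n^{0.01})$ and both multipliers are $\Omega(n^{-0.02})$. Their logarithms thus differ by $O(n^{0.06}\xi)$. Since $\sum_{i'\ne i}R_{ii'}\le\frac1s-\frac1{s+\Delta}$,
$$\int_{s_0}^\infty\mathbb E[\xi\,\mathbf 1_{\rm good}]\,ds=O\Big(\frac{\ln n}n\Big).$$
The resulting error is $O(n^{-0.94}\ln n)=o(1/\Delta)$.

All errors are $o(t/\Delta)$, while $t-1\ge t/2$. By (6), some good choice has positive gain within $G$. This contradicts optimality. ∎

### C. Dense Graphs

In this subsection $G$ is optimal, $n\to\infty$ and $\bar d>n^{3/4}$. Lemma 3 gives $t=O(\ln\Delta)$.

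For $F\in\mathcal G_{n,m}$ with maximum degree at most $\Delta=\Delta(G)$, the matrix $M_F=I-L_F/\Delta$ is symmetric and stochastic. Put
$$g(\mu)=(1-\mu)\ln(1-\mu)+\mu-\frac{\mu^2}2=\sum_{j\ge3}\frac{\mu^j}{j(j-1)} .$$
Substituting $\lambda=\Delta(1-\mu)$ gives
$$\Phi(F)=\mathrm{const}+\frac1{2\Delta}\sum_id_i(F)^2+\Delta\operatorname{tr}g(M_F),\tag{7}$$
where the constant depends only on $n,m,\Delta$.

A balancing rotation lowers the middle term by at least $1/\Delta$. It can raise the last term by an amount of the same order, so the constants matter. We control them with a spectral gap, proved in Appendix A.

**Lemma 6.** *For large $n$, the second largest eigenvalue of $M=M_G$ is less than $0.76$.*

We also use the increasing functions $\ell_j(\mu)=\int_0^1\frac{r^{j-1}}{1-r\mu}\,dr$ and $\ell_*=\ell_3-\ell_4$. They satisfy $\ell_j=1/j+\mu\ell_{j+1}$ and $g'=\mu^2\ell_2$. Since $\ell_4(-1)=\frac56-\ln2$ and $\ell_4(0.76)=0.6953\ldots$, we have
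$$0.14\le\ell_4\le0.7,\qquad0\le\ell_*\le\tfrac16\qquad\text{on }[-1,0.76].\tag{8}$$

*Proof of Theorem 1(a) and (c).* Part (c) follows from (a) and Lemma 3. For (a), Theorem 2 covers $\bar d\le n^{3/4}$. It remains to exclude a sequence of counterexamples with $\bar d>n^{3/4}$ and $t\ge2$.

Let $d_u=\Delta$ and $d_v=\delta$. Outside $\{u,v\}$, let $X$, $Y$ and $S$ be the sets of nodes adjacent to $u$ but not $v$, to $v$ but not $u$, and to both. Put $\theta=|X|/\Delta$ and $\bar\theta=1-\theta$. Then $|X|-|Y|=t$ and $|S|/\Delta=\bar\theta+o(1)$.

We use the inner product $\langle f,f'\rangle=f^\top f'/\Delta$ and its norm. The matrix $P=M-\mathbf 1\mathbf 1^\top/n$ has spectrum in $[-1,0.76]$. Write $\langle f,f'\rangle_j=\langle f,\ell_j(P)f'\rangle$, and define $\langle\cdot,\cdot\rangle_*$ similarly.

For a nonempty set $U$, let $f_U=A\mathbf 1_U/|U|$. Its entries lie in $[0,1]$, and
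$$\|f_U\|^2\le1,\qquad\langle f_U,\mathbf 1\rangle=1-o(1),\qquad\big\|\Delta M\mathbf 1_U/|U|-f_U\big\|=o(1).$$

*Step 1: linearization.* Rotating $w\in X$ from $u$ to $v$ adds $E=(aa^\top-bb^\top)/\Delta$ to $M$, where $a=e_u-e_w$ and $b=e_v-e_w$. On $\mathbf 1^\perp$, the matrices $M_r=M+rE$, $0\le r\le1$, have spectrum in $[-1,0.77]$. There
$$\frac d{dr}\,\Delta\operatorname{tr}g(M_r)=(M_ra)^\top\ell_2(M_r)M_ra-(M_rb)^\top\ell_2(M_r)M_rb .$$
The vectors $Ma,Mb$ have Euclidean length $O(\Delta^{-1/2})$. Both $E$ and $\ell_2(M_r)-\ell_2(M)$ have operator norm $O(1/\Delta)$, the latter by the resolvent identity. Replacing $M_r$ by $M$ thus costs $O(\Delta^{-3/2})$.

Average over $w\in X$ and use (7). The expected gain is at least $(1-T-o(1))/\Delta$, where
$$T=\langle\sigma,\zeta-2f_X\rangle_2,\qquad\sigma=\mathbf 1_X-\mathbf 1_Y,\qquad\zeta=\mathbf 1_X+\mathbf 1_Y+2\cdot\mathbf 1_S .$$
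It suffices to prove $T\le0.96+o(1)$. If $Y$ is empty, then $\|\sigma\|=o(1)$ and $T=o(1)$. So assume that $Y$ is nonempty.

*Step 2: expansion.* Let $\varphi=f_Y-f_X$, and let $\varphi_U\in[-1,1]$ be its mean on $U$. If $S$ is empty, set $f_S=f_Y$ and $\varphi_S=0$.

Up to vectors of norm $o(1)$, we have $P\sigma=-\theta\varphi$ and $M\zeta=\theta f_X+\theta f_Y+2\bar\theta f_S$. Moreover,
$$\langle\sigma,\zeta\rangle=o(1),\qquad\langle\varphi,\mathbf 1\rangle=o(1),\qquad\langle\sigma,f_X\rangle=-\theta\varphi_X+o(1).$$
Using $\ell_2=\frac12+\frac\mu3+\mu^2\ell_4=\frac12+\mu\ell_3$, we get
$$\langle\sigma,\zeta\rangle_2=-\tfrac\theta3(\theta\varphi_X+\theta\varphi_Y+2\bar\theta\varphi_S)-\theta\langle\varphi,\theta f_X+\theta f_Y+2\bar\theta f_S\rangle_4+o(1),$$
$$-2\langle\sigma,f_X\rangle_2=\theta\varphi_X+2\theta\langle\varphi,f_X\rangle_3+o(1).$$
Substitute $f_X=f_Y-\varphi$ and $\ell_3=\ell_4+\ell_*$. Then $T=\theta(T_1+T_2+T_3)+o(1)$, with
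$$\begin{aligned}T_1&=(1-\tfrac\theta3)\varphi_X-\tfrac\theta3\varphi_Y-\tfrac{2\bar\theta}3\varphi_S,\\ T_2&=2\bar\theta\langle\varphi,f_Y-f_S\rangle_4-(1+\bar\theta)\|\varphi\|_4^2,\\ T_3&=2\langle\varphi,f_Y\rangle_*-2\|\varphi\|_*^2 .\end{aligned}$$

*Step 3: the constant.* By (8), $T_3\le\frac12\|f_Y\|_*^2\le\frac1{12}$. Since $\|f_Y-f_S\|^2\le2$, Young's inequality and (8) give
$$T_2\le\frac{1.4\,\bar\theta^2}{\bar\theta+1/2}-\frac12\|\varphi\|_4^2\le\frac{1.4\,\bar\theta^2}{\bar\theta+1/2}-0.07\,(\theta\varphi_X^2+\theta\varphi_Y^2+\bar\theta\varphi_S^2)+o(1).$$
The resulting bound for $T_1+T_2$ is largest at $(\varphi_X,\varphi_Y,\varphi_S)=(1,-1,-1)$. Hence
$$T\le(1-\bar\theta)\Big(0.944+0.737\,\bar\theta+\frac{1.4\,\bar\theta^2}{\bar\theta+1/2}\Big)+o(1).$$
Finally, $\bar\theta(1-\bar\theta)\le0.27(\bar\theta+\frac12)$. So
$$T\le0.944+0.171\,\bar\theta-0.737\,\bar\theta^2+o(1)\le0.96+o(1).$$
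Some rotation therefore has positive gain, which is a contradiction. ∎

## V. A Sharp Bound and Integer Average Degree

**Theorem 3 (Maximum entropy).** *Every graph with $n$ nodes and average degree $\bar d\ge2$ satisfies*
$$\mathcal H_{\rm vn}(G)\le\log_2\frac ne+(\bar d-1)\log_2\frac{\bar d}{\bar d-1}.$$
*For each fixed integer $\bar d\ge2$, optimal graphs attain this bound up to $o(1/n)$.*

For $\bar d=2$, the bound equals the asymptotic entropy of the ring computed in [1].

Write $k=\bar d$ and $q=k-1$. For $s>0$, define $c\in(0,1/q)$ and $B_s$ by
$$s=\frac{(1-c)(1-qc)}c,\qquad B_s=c^{-1}(1-c^2)^{1-k/2}.$$
Let $N_j$ be the number of closed, cyclically non-backtracking walks of length $j$, with a specified first directed edge.

**Lemma 7.** *Let $G$ have average degree $k\ge2$.*

*(i) $Z_s(G)\le B_s^n$ for all $s>0$.*

*(ii) If $k$ is an integer, $G$ is not regular, and $\Delta\le D$, then $Z_s(G)\le e^{-\eta}B_s^n$ for $s\in[1,2]$, where $\eta=\eta(k,D)>0$.*

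*(iii) If $G$ is regular, then $\ln Z_s(G)=n\ln B_s-\sum_jN_jc^j/j$.*

*Proof.* Choose numbers $c_{uv}\in(0,1)$ on the directed edges such that
$$1/c_{uv}=s+d_u-\sum_{w\in N(u)\setminus\{v\}}c_{wu}.$$
They exist because iteration from zero increases and stays at most $1/(1+s)$. For a regular graph, take $c_{uv}=c$. Put $\alpha_u=s+\sum_{w\in N(u)}(1-c_{wu})$ and $\kappa_{uv}=1-c_{uv}c_{vu}$. Then $\alpha_u=\kappa_{uv}/c_{uv}$ for each $v\in N(u)$.

Let $\mathcal B$ be the matrix on directed edges with entry $c_{uv}$ in position $(uv,wu)$ for $w\ne v$, and zero elsewhere. The weighted Ihara formula [11] states that
$$\det(I-\mathcal B)=\det(I+\hat D-\hat A)\prod_{\{u,v\}\in E}\kappa_{uv}.$$
Here $\hat A_{uv}=c_{uv}/\kappa_{uv}$ on edges, and $\hat D$ is diagonal with $\hat D_{uu}=\sum_{v\in N(u)}c_{uv}c_{vu}/\kappa_{uv}$. For our weights, $I+\hat D-\hat A=\operatorname{diag}(1/\alpha_u)(L+sI)$.

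The positive vector $x_{uv}=1-c_{uv}$ satisfies $(\mathcal Bx)_{uv}=x_{uv}-sc_{uv}<x_{uv}$. So $\mathcal B$ has spectral radius below one, and
$$\ln Z_s=\Psi-\sum_j\frac{\operatorname{tr}\mathcal B^j}j\le\Psi,\qquad\text{where }\ \Psi=\sum_u\ln\alpha_u-\sum_{\{u,v\}\in E}\ln\kappa_{uv}.$$
This proves (iii).

Now set $p_u=s/\alpha_u$ and $p_{uv}=(1-c_{vu})/\alpha_u$. Then $p_u+\sum_vp_{uv}=1$, and
$$p_{uv}=\frac{c_{uv}(1-c_{vu})}{\kappa_{uv}},\quad1-p_{uv}=\frac{1-c_{uv}}{\kappa_{uv}},\quad1-p_{uv}-p_{vu}=\frac{(1-c_{uv})(1-c_{vu})}{\kappa_{uv}}.$$
With $\bar p=1-p-p'$, define
$$\psi(p,p')=-p\ln p-p'\ln p'-\bar p\ln\bar p+(1-p)\ln(1-p)+(1-p')\ln(1-p').$$
Substitution gives $\psi(p_{uv},p_{vu})=p_{uv}\ln\alpha_u+p_{vu}\ln\alpha_v-\ln\kappa_{uv}$. Therefore
$$\Psi=\sum_{\{u,v\}\in E}\psi(p_{uv},p_{vu})+\sum_up_u\ln\frac s{p_u}.\tag{9}$$

The node terms in (9) are strictly concave. So is $\psi$. Indeed,
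$$\psi_{pp}=-\frac{\bar p(1-p)+pp'}{\bar p\,p(1-p)}<0,\qquad\psi_{pp'}=-\frac1{\bar p},$$
and the Hessian has positive determinant because
$$[\bar p(1-p)+pp'][\bar p(1-p')+pp']>pp'(\bar p+pp')=pp'(1-p)(1-p').$$

Bound every term in (9) by its tangent at $p_{uv}=p^*=c/(1+c)$ and $p_u=1-kp^*$. Put $\alpha^*=(1-c^2)/c$. Then $1-kp^*=s/\alpha^*$, and all first derivatives at this point equal $\ln\alpha^*-1$. Both the variables and their reference values sum to $n$, so the linear terms cancel. We obtain
$$\Psi\le n\ln\alpha^*-m\ln(1-c^2)=n\ln B_s,$$
which proves (i).

For (ii), choose $u$ with $d_u\ne k$. The deviations of $p_u$ and the $p_{uv}$ from their reference values sum to $(k-d_u)p^*$. One of them therefore has size at least $p^*/(D+1)$. By strict concavity and compactness of $[1,2]$, the corresponding term lies at least some $\eta(k,D)>0$ below its tangent. ∎

For a $k$-regular graph $F$, put $\Lambda(F)=\int_0^\infty\sum_jN_jc^j/j\;ds$. The next lemma is proved in Appendix B.

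**Lemma 8.** *For each fixed integer $k\ge2$, there are $k$-regular graphs $F_n$ of order $n$ such that $\Lambda(F_n)\to0$ as $n\to\infty$ with $kn$ even.*

*Proof of Theorem 3 and Theorem 1(b).* Let
$$J=\ln\frac{s+k}{B_s}=\ln(1+qc^2)+\frac{q-1}2\ln(1-c^2).$$
Integration by parts gives
$$\int_0^\infty J\,ds=\int_0^{1/q}\Big(2q-\frac{2qkc}{1+qc^2}-(q-1)\frac{1-qc}{1+c}\Big)dc=k\Big(1-q\ln\frac kq\Big).$$
Let $\Phi^*=nk\big(\ln k+1-q\ln\frac kq\big)$. Apply Lemma 1 to $L$ and $kI$. Lemma 7(i) yields $\Phi(G)\ge\Phi^*$, which is the stated entropy bound. For integer $k$, Lemmas 7(iii) and 8 yield $\Phi(F_n)=\Phi^*+o(1)$. This proves Theorem 3.

By Theorem 1(a), it suffices to prove (b) for each of the finitely many integers $k<d_0$. Let $k\ge2$, and suppose that $G$ is optimal but not regular. Theorem 1(c) and Lemma 7(i), (ii) give $\Phi(G)\ge\Phi^*+\eta(k,k+C)$. This exceeds $\Phi(F_n)$ for large $n$, a contradiction.

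If $k=1$ and $G$ is not regular, take an isolated node $v$, a node $u$ of degree at least two, and $w\in N(u)$. In Lemma 4 we then have $\beta=s<\alpha-h_w$. The rotation increases $Z_s$ for every $s$, so $G$ is not optimal. ∎

## VI. Network Design with General Inputs

**Proposition 1.** *Theorem 2 becomes false if the input may have maximum degree up to $\bar d+1$.*

*Proof.* Let $d$ be large. Let $G_0$ be the disjoint union of $K_{d,d}$ and $d$ copies of $K_{d+2}$, and add one edge. Then $d\le\bar d\le n^{3/4}$.

To maximize $\mathcal H_1$, the edge must join two nodes on the same side of $K_{d,d}$. Such an edge has $r=2/(s+d)$ in Lemma 2. An edge between two cliques has $r'=2(1+1/s)/(s+d+2)$.

The function $\ln\frac{1+r'}{1+r}$ is at least $-4/(s+d)^2$ everywhere, and is $\Omega(1/(sd))$ on $[1,\sqrt d]$. Its integral is positive for large $d$. So joining two cliques gives strictly larger von Neumann entropy. ∎

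**Proposition 2.** *Given $G_0$ and $m$, finding a graph in $\mathcal G_{n,m}$ that is optimal over $G_0$ is NP-hard.*

*Proof.* We reduce from Partition into Triangles [13]. Let $H$ have $p$ nodes and at least $p$ edges, with $p$ large. Put $n=p^5$, $G_0=K_n-E(H)$ and $m=\binom n2-p$.

A feasible graph is the complement of a subgraph $F\subseteq H$ with $p$ edges. Expanding $(n-\lambda)\ln(n-\lambda)$ shows that its value is
$$\Phi=\mathrm{const}+\frac{\operatorname{tr}L_F^2}{2n}+\frac{\operatorname{tr}L_F^3}{6n^2}+O\Big(\frac{p^4}{n^3}\Big).$$
Both traces are integers, and $\operatorname{tr}L_F^3\le2p^3$. An optimum therefore minimizes the two traces lexicographically. In terms of the degrees and triangles of $F$,
$$\operatorname{tr}L_F^2=\sum d_i^2+2p,\qquad\operatorname{tr}L_F^3=\sum(d_i^3+3d_i^2)-6\cdot\#\text{triangles}.$$
So if $H$ has a partition into triangles, every optimal $F$ is such a partition. ∎

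## VII. Conclusions and Future Work

Under the hypotheses of Theorem 1(a), (b) or Theorem 2, restricting attention to networks of maximum structural information discards no network of maximum von Neumann entropy. For general inputs, the entropy may prefer to link tight communities instead.

Three questions remain. First, is every optimal graph almost regular, for all $n$ and $m$? Second, can the logarithmic factor and the condition $\bar d\le n^{3/4}$ be removed from Theorem 2? Last, which almost regular graphs are optimal?

## Appendix A: Proof of Lemma 6

We construct an almost regular competitor. Take as host the balanced complete bipartite graph if $m\le n^2/4$, and $K_n$ otherwise. Keep its edges independently, with expected total $m$. Let $A'$ be the adjacency matrix and put $W=A'-\mathbb EA'$. Then
$$\mathbb E\operatorname{tr}W^2=O(n\Delta),\qquad\mathbb E\operatorname{tr}W^4=O(n\Delta^2),\qquad\mathbb E\sum_i|d_i-\bar d|=O(n\sqrt\Delta).$$
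By Markov's inequality, some outcome satisfies all three bounds. By Cauchy–Schwarz, it has $\operatorname{tr}|W|^3=O(n\Delta^{3/2})=o(\Delta^3)$.

Add or delete edges to reach exactly $m$. Then rotate from a node of maximum degree to one of minimum degree until the graph is almost regular. Each rotation reduces $\sum_i\operatorname{dist}(d_i,\{\lfloor\bar d\rfloor,\lceil\bar d\rceil\})$. So only $O(n\sqrt\Delta)=o(\Delta^2)$ entries change. Call the result $F$.

The diagonal of $M_F$ has squared Frobenius norm $O(n\ln^2\Delta/\Delta^2)=o(1)$. Hence $M_F$ is within $o(1)$, in the Schatten 3-norm, of a matrix with eigenvalues $1,\tau,0,\dots,0$. Here $\tau=-1$ for the bipartite host and $\tau=0$ otherwise.

The $\ell_3$ distance between the ordered spectra of two symmetric matrices is at most their Schatten 3-distance [14]. The function $g$ is continuous and $|g(\mu)|\le|\mu|^3/2$. Since $F$ minimizes $\sum d_i^2$, optimality of $G$ and (7) give
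$$\operatorname{tr}g(M)\le\operatorname{tr}g(M_F)=g(1)+g(\tau)+o(1).\tag{10}$$

Suppose that the second largest eigenvalue satisfies $\mu_2\ge0.76$. The function $\tilde g(\mu)=g(\mu)-\mu^3/6=\int_0^\mu r^3\ell_3(r)\,dr$ is nonnegative on $[-1,1]$ and increasing on $[0,1]$.

If $m\le n^2/4$, then $\operatorname{tr}M^3\ge0$ and (10) give
$$\tilde g(\mu_2)\le\tfrac16+g(-1)+o(1)=2\ln2-\tfrac43+o(1)<0.054 .$$
But $\tilde g(0.76)>0.055$.

If $m>n^2/4$, then $\operatorname{tr}M^2\le2+o(1)$. Since $g(\mu)\ge-\mu^2/6$, (10) gives
$$g(\mu_2)-\tfrac16(1-\mu_2^2)\le o(1).$$
The left side exceeds $0.05$. Both cases are contradictions. ∎

## Appendix B: Proof of Lemma 8

Since $|ds/dc|\le c^{-2}$, we have $\int_0^\infty c^j\,ds\le q^{1-j}/(j-1)$. A simple $k$-regular graph therefore satisfies
$$\Lambda(F)\le2q\sum_ja_j,\qquad a_j=N_jq^{-j}j^{-2}.$$
For $k=2$, the ring has $N_j=2n$ when $n\mid j$ and $N_j=0$ otherwise. The sum is then $O(1/n)$.

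For $k\ge3$, use the configuration model, and let $C_i$ be the number of cycles of length $i$. We need three facts.

1. Any fixed number of the $C_i$ converge jointly to independent Poisson variables with means $q^i/(2i)$ [15].

2. With probability $1-o(1)$, every eigenvalue of the non-backtracking matrix other than the largest, $q$, has modulus at most $q^{0.6}$ [16]. Then $N_j\le2q^j$ for all $j>\ln^2n$.

3. For $j\le\ln^2n$, we have $N_j=\sum_{i\mid j}2iC_i+N_j'$ with $\mathbb EN_j'=O(q^jj^4/n)$. Moreover, $\mathbb EN_j=O(q^j)$.

Fact 3 follows by the exposure argument of Broder and Shamir [17]. Reveal the pairing along a non-backtracking walk. Each newly revealed pair leads to an earlier node with probability $O(j/n)$. A closed walk with only one such event goes around a single cycle, whose length divides $j$. Two such events have probability $O(j^4/n^2)$, and there are $O(nq^j)$ choices of walk. Direct counting gives $\mathbb E[2iC_i]=(1+o(1))q^i$ for $i\le\ln^2n$.

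Fix integers $j_0<j_1$. In the Poisson limit, $C_1=\dots=C_{j_0}=0$ has a probability $p_0>0$ that depends only on $k$ and $j_0$. Given this event, $\sum_{j\le j_1}a_j$ has mean at most $2/j_0$. So, with probability at least $p_0/2-o(1)$, the graph has girth above $j_0$ and $\sum_{j\le j_1}a_j\le4/j_0$. It is then simple, provided $j_0\ge2$.

By Fact 3, the sum over $j_1<j\le\ln^2n$ exceeds $1/j_0$ with probability $O(j_0/j_1)$. Choose $j_1$ to make this less than $p_0/4$. By Fact 2, the remaining terms sum to $o(1)$ with high probability.

Thus, for all large $n$ with $kn$ even, some simple $k$-regular graph has $\sum_ja_j\le6/j_0$. Since $j_0$ is arbitrary, the lemma follows. ∎
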